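\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sr}{\operatorname{sr}}
\newcommand{\norm}[1]{\left\|#1\right\|_2}
\newcommand{\fn}[1]{\left\|#1\right\|_{\mathrm F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newenvironment{Proof}{\noindent{\em Proof:}}{\hspace*{\fill}$\diamond$\medskip}

\begin{document}

\title{A Note on Multi-pass Spectral Norm Estimation:\\ the Optimal Memory Exponent for Update Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Given a matrix $A\in\R^{n\times n}$ as a stream of additive updates, we determine the memory needed to approximate $\norm{A}$ within a factor $\alpha\in[1,\sqrt n]$ in any fixed number $p$ of passes. Up to polylogarithmic factors, it is
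\[
\max\left\{n^2/\alpha^{4p},\ \left(n/\alpha^2\right)^{2p/(2p-1)}\right\}
\]
bits. The lower bound holds for all randomized algorithms, and a sketched block power method attains it. For streams that list each entry only once, we use element-wise sparsification as a reduction and prove a lower bound of $n^2/\alpha^{4p+4}$, again up to polylogarithmic factors. Thus, with at least $n$ bits of memory, the absence of updates is worth at most one pass.
\end{abstract}

\section{Introduction}
Drineas and Zouzias~\cite{DZ11} showed that $O(n\,\sr(A)\ln n/\varepsilon^2)$ sampled entries approximate a matrix $A\in\R^{n\times n}$ to spectral error $\varepsilon\norm A$, where $\sr(A)=\fn A^2/\norm A^2$ is the stable rank. Their sampler needs one pass over the entries when the target error is absolute. They point out that the relative-error version does not run in one pass, because it has to know $\norm A$ beforehand. Later samplers ask for the same information~\cite{BKKS21}. A crude estimate is already useful, since underestimating $\norm A$ by a factor $\alpha$ enlarges the sample by a factor $\alpha^2$. We ask how much memory and how many passes such an estimate requires.

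An \emph{update stream} is a list of at most $n^3$ triples $(i,j,c)$, each of which adds an integer $c$ with $|c|\le n^3$ to $A_{ij}$. An \emph{entry stream} is an update stream in which each position occurs exactly once, in arbitrary order; this is the input model of~\cite{DZ11}. An algorithm \emph{$\alpha$-estimates} the spectral norm if on every stream, with probability at least $2/3$, its output $\widehat\sigma$ satisfies $\norm A/\alpha\le\widehat\sigma\le\norm A$. Define
\begin{equation}\label{eqn:phi}
\Phi_p(n,\alpha)=\max\left\{\frac{n^2}{\alpha^{4p}},\ \left(\frac{n}{\alpha^2}\right)^{\frac{2p}{2p-1}}\right\}.
\end{equation}
Algorithm~1 compresses $A$ and runs $p$ steps of the block power method on the result. In it, $C$ is the absolute constant fixed in Section~\ref{sxn:upper}, and $\rho=n$ is always a valid input.

\begin{algorithm}
\caption{Sketched Block Power Method}
\begin{algorithmic}[1]
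\STATE \textbf{Input:} a stream for $A$, a number of passes $p$, a bound $\rho\in[\sr(A),n]$, and $\alpha\in[C,\sqrt\rho]$.
\STATE \textbf{Set} $S=\Phi_p(\rho,\alpha/C)$, $m=\min\{S,\rho\}$, $d=\lceil m\rceil$, and $b=400\lceil S/m\rceil$.
\STATE \textbf{Draw} independent random sign matrices $G_1,G_2\in\R^{n\times d}$ and $G_3,G_4\in\R^{d\times b}$. Let $Y_0=[G_3\ G_4]$ and write $\widehat A=G_1^TAG_2$.
\STATE \textbf{For} $t=1,\ldots,p$, compute $Y_t=\widehat AY_{t-1}$ if $t$ is odd and $Y_t=\widehat A^TY_{t-1}$ if $t$ is even.
\STATE \textbf{Output:} with $Y_p=[Y'\ Y'']$ split into two blocks of $b$ columns,
\[\widehat\sigma=\frac{2}{\alpha d}\left(\frac2b\norm{Y'^TY''}\right)^{1/(2p)}.\]
\end{algorithmic}
\end{algorithm}

Our main result is that no algorithm for update streams does substantially better.

\begin{thm}\label{thm:main}
Let $n$ exceed an absolute constant, let $L=\ln n$, and let $1\le p\le L$ and $1\le\alpha\le\sqrt n$.
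\begin{enumerate}
\item[(i)] The spectral norm can be $\alpha$-estimated on update streams in $p$ passes with $O\left(L^2\,\Phi_p(n,\alpha/C)\right)$ bits of memory.
\item[(ii)] Every randomized algorithm that does so in $p$ passes uses at least $\Phi_p(n,\alpha L^6)$ bits.
\end{enumerate}
In particular, for fixed $p$ the optimal memory is $\Phi_p(n,\alpha)$ up to factors polylogarithmic in $n$.
\end{thm}

The two terms of Eqn.~\eqref{eqn:phi} both equal $n$ at $\alpha=n^{1/(4p)}$. For fixed $p$, this is therefore the best factor available with nearly linear memory, up to polylogarithmic terms.

The hard streams of Theorem~\ref{thm:main} rely on updates that cancel each other, which an entry stream does not allow. Sparsification removes this obstacle: it moves the summands onto disjoint sets of positions and nearly preserves their sum in the spectral norm.

\begin{thm}\label{thm:entry}
For $n$, $p$ and $\alpha$ as in Theorem~\ref{thm:main}, every randomized algorithm that $\alpha$-estimates the spectral norm on entry streams in $p$ passes uses at least $n^2/(\alpha L^6)^{4p+4}$ bits.
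\end{thm}

Note that $\Phi_{p+1}(n,\alpha)\le\max\{n,n^2/\alpha^{4p+4}\}$. So, for fixed $p$ and $s\ge n$, any factor achieved on entry streams with $p$ passes and $s$ bits is achieved on update streams with $p+1$ passes and $s\cdot\mathrm{polylog}(n)$ bits. We do not close this gap of one pass, and the exact exponent for entry streams remains open.

We end the section with two consequences. The first restates Theorem~\ref{thm:main} in terms of the stable rank. Its upper bound is proved in Section~\ref{sxn:upper}, and its lower bound follows by padding $\rho\times\rho$ matrices with zeros.

\begin{cor}
Fix $p$, let $\rho\le n$ be a sufficiently large integer, and let $C\le\alpha\le\sqrt\rho$. Under the promise $\sr(A)\le\rho$, the optimal memory for $\alpha$-estimating $\norm A$ in $p$ passes over an update stream is $\Phi_p(\rho,\alpha)$, up to factors polylogarithmic in $n$.
\end{cor}

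The second holds because the Schatten $q$-norm, the $\ell_q$ norm of the singular values, lies between $\norm A$ and $n^{1/q}\norm A$.

\begin{cor}\label{cor:schatten}
Fix $p$ and $q>2$. Approximating the Schatten $q$-norm within a factor $2$ in $p$ passes over an update stream takes at least $\Phi_p(n,n^{1/q})/\mathrm{polylog}(n)$ bits. For even $q$ and $p=q/2$, this is $n^{1-1/(q-1)}/\mathrm{polylog}(n)$.
\end{cor}

\section{Related Work}
Table~\ref{table:summary} lists the closest results that we know. One pass is well understood. The two-sided sketch $G_1^TAG_2$~\cite{AN13} gives an $\alpha$-estimate from $O(n^2/\alpha^4)$ linear measurements. Li and Woodruff~\cite{LW16} proved a matching bound for linear sketches, using a Gaussian matrix with a planted rank-one spike, and we use the same pair of distributions. Such bounds were lifted to integer sketches in~\cite{GLWYZ25}. There are also general reductions from streaming algorithms to linear sketches for sufficiently long streams~\cite{LNW14,AHLW16,HLY19}. The contribution of Theorem~\ref{thm:main} is therefore the case $p\ge2$.

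For several passes and arbitrary algorithms, the $\ell_\infty$ lower bound of~\cite{BJKS04}, applied to diagonal matrices, gives $\Omega(n/(p\alpha^2))$ bits. Stronger bounds are known in restricted models. Those of~\cite{SER18,BN23} count matrix-vector products. Kacham and Woodruff~\cite{KW23} allow $s$ adaptive linear measurements per round and show that recovering a planted spike takes $\Omega(\log(n^2/s)/\log\log n)$ rounds. Theorem~\ref{thm:main} assumes no linearity, applies to the task of estimating the norm alone, and identifies the exponent for each fixed $p$. It does lose a polylogarithmic factor in $\alpha$. For constant $\alpha$ and $n^{2-\Omega(1)}$ bits, it yields $\Omega(\log n/\log\log n)$ passes, against $O(\log n)$ for the power method.

For even $q$, Braverman et al.~\cite{BCKLWY18} estimate the Schatten $q$-norm in $q/2$ passes with $O(n^{1-1/(q-1)})$ words. Corollary~\ref{cor:schatten} shows that their exponent is optimal for that number of passes. Algorithm~1 combines known ingredients, namely two-sided sketches and block power iteration, and is close in spirit to theirs. For streams of whole rows, quadratic memory bounds are known for finding an approximate null vector~\cite{DKS19} and, in one pass, a highly accurate top singular vector~\cite{PX24}.

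Our proof borrows three ideas. Splitting the input into many random additive shares is the starting point of~\cite{HLY19}. Proving indistinguishability from low-order derivatives that are bounded at every point follows~\cite{CHHL19,RT19}; see~\cite{BS21} for a version based on Gaussian integration by parts. Tracking the conditional means of Gaussian inputs along a protocol appears in~\cite{GSTW23}. What we add is a way to assign each derivative to a separate team of players, and to a different member of that team in each pass. This lets us account for the passes with no loss in the exponent.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Lower bound} & \textbf{Passes} & \textbf{Applies to} & \textbf{Citation}\\
\hline\hline
$n^2/\alpha^4$ measurements (tight) & $1$ & linear sketches & \cite{LW16}\\ \hline
$n/(p\alpha^2)$ bits & $p$ & all algorithms, update streams & \cite{BJKS04}\\ \hline
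$n^2/(\log n)^{O(p)}$ measurements & $p$ & spike recovery, linear measurements & \cite{KW23}\\ \hline
$\Phi_p(n,\alpha)$ bits (tight) & $p$ & all algorithms, update streams & Theorem~\ref{thm:main}\\ \hline
$n^2/\alpha^{4p+4}$ bits & $p$ & all algorithms, entry streams & Theorem~\ref{thm:entry}\\ \hline
\end{tabular}
\caption{Lower bounds for estimating $\norm A$ within a factor $\alpha$ and, in the third row, for recovering a spike of constant relative size. The last two rows are stated for fixed $p$ and omit polylogarithmic factors.}\label{table:summary}
\end{table}

\section{Background}
\subsection{Notation}
We write $X_{(i)}$ for the $i$-th row of $X$ and $\ip XY=\tr(X^TY)$. A \emph{contraction} is a matrix of spectral norm at most one. The \emph{second moment} of a random matrix $X$ is the positive semi-definite operator $Q_X$ on matrices defined by $\ip V{Q_XV}=\E\ip XV^2$. A \emph{Gaussian matrix} has independent standard normal entries. An $r\times r$ Gaussian matrix $N$ satisfies $\E\norm N^2\le6r$ and $\Prob(\norm N>3\sqrt r)\le e^{-r/2}$~\cite{Ver18}.

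For $1\le\gamma\le\sqrt r$ we use the parameters
\[\beta=r/\gamma^2,\qquad S=\Phi_p(r,\gamma),\qquad m=\min\{S,r\}.\]
If $x=\beta^{2p/(2p-1)}$, then $S=\max\{x,\ x(x/r)^{2p-2}\}$. Treating $x\le r$ and $x>r$ separately gives
\begin{equation}\label{eqn:params}
Sm^{2p-2}=\beta^{2p},\qquad S\le\beta^2,\qquad \beta\le m\le r.
\end{equation}
In the lower bounds, an algorithm keeps $s\ge1$ bits between consecutive updates. Its computation is unrestricted and its random string is free.

\subsection{Implementing Algorithm 1 in $p$ Passes}\label{sxn:impl}
The matrix $\widehat A$ is never stored. In an odd pass $t$, the update $(i,j,c)$ adds $c\,(G_1)_{(i)}^T(G_2)_{(j)}Y_{t-1}$ to $Y_t$. Even passes are symmetric. Only $Y_{t-1}$ and $Y_t$ are kept, and they consist of $O(db)=O(S)$ integers of $O(pL)$ bits each. The entries of each sign matrix need only be $O(L)$-wise independent, so their seeds take $O(L^2)$ bits. For $p\le L$ the total is $O(L^2S)$ bits.

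\subsection{A Communication Game}\label{sxn:game}
Fix $r$, $p$ and $\gamma\in[1,\sqrt r]$, and let $k\ge3$ be an odd integer with $2^k\ge r$. Put
\[\mu=\sqrt{6r/\beta},\qquad \lambda=\frac1{28p\sqrt\beta},\qquad K=k(p+1)+1.\]
There are $k$ \emph{teams}. Team $a$ has $r\times r$ Gaussian matrices $Z_{a,0},\ldots,Z_{a,p}$ and $N_{a,1},\ldots,N_{a,p+1}$, and all these matrices are independent. Set $N_{a,0}=0$ and $H_a=N_{a,p+1}$. The team has one player $(a,t)$ at each \emph{level} $t=0,\ldots,p$. One further player, the \emph{hub}, belongs to no team. For a matrix $\Theta\in\R^{r\times r}$, the $K$ inputs are
\[X_{a,t}=Z_{a,t}+\mu\left(N_{a,t+1}-N_{a,t}\right),\qquad X_{\rm hub}=\Theta-\mu\sum_{a=1}^kH_a.\]
Each player sees only its own input. The inputs add up to
\[A=\Theta+\sum_{a,t}Z_{a,t}.\]
In each of $p$ passes, the players of level $p$ speak one after another, then those of level $p-1$, and so on down to level $0$, and finally the hub. Each message has $s$ bits and may depend on the speaker's input, all earlier messages, and shared randomness. The messages and the shared randomness determine whether the protocol accepts. The goal is to tell $\Theta=0$ from $\Theta=\lambda uv^T$, where $u,v\in\R^r$ are independent standard Gaussian vectors.

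\section{Proof of Theorem~\ref{thm:main}}\label{sxn:proof}
Part (i) follows from Section~\ref{sxn:impl} and Lemma~\ref{lem:sketch}. Part (ii) follows from Lemma~\ref{lem:game}, which says that the two acceptance probabilities in the game differ by at most $1/10$ whenever $r\ge500$ and
\begin{equation}\label{eqn:budget}
pK\left(s+\ln(100pK)\right)\le S.
\end{equation}
We first derive part (ii) from that lemma.

Suppose that an algorithm uses $s<\Phi_p(n,\alpha L^6)$ bits. Since $s\ge1$, we have $\alpha L^6\le\sqrt n$. Take $r=n$ and $\gamma=\alpha L^3$, and let $k$ be the least odd integer with $2^k\ge n$. Then $k\le2L$, $k(p+1)\le4L^2$, $K\le5L^2$ and $S\ge L^4s$. Hence Eqn.~\eqref{eqn:budget} holds for large $n$. By Gaussian tail bounds, with probability $1-o(1)$,
\begin{equation}\label{eqn:typical}
\norm{A-\Theta}\le6L\sqrt r,\qquad \norm{\lambda uv^T}\ge\frac{\lambda r}2\ge\frac{\alpha L^2\sqrt r}{56},
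\end{equation}
and all entries of all inputs are at most $15\alpha L^4$ in absolute value.

Each player multiplies its input by $n^2$, rounds the entries to integers, and replaces by zero any that exceed $n^3$ in absolute value. On its turn, it feeds these numbers to the algorithm as updates and announces the memory state. With probability $1-o(1)$, the norm of the streamed matrix, divided by $n^2$, is within $2L\sqrt r$ of $\norm A$. It is then at most $8L\sqrt r$ if $\Theta=0$, and for large $n$ it exceeds $8\alpha L\sqrt r$ if $\Theta=\lambda uv^T$. So the test $\widehat\sigma>8n^2L\sqrt r$ has acceptance probabilities that differ by at least $1/3-o(1)$. This contradicts Lemma~\ref{lem:game}.

\subsection{Bounding the Error of Algorithm 1}\label{sxn:upper}
The following estimate is standard, and we include it to account for limited independence.

\begin{lem}\label{lem:sketch}
There is an absolute constant $C_0\ge4$ with the following property. Let $M$ be a square matrix, let $d\ge400$, and let $q=2\lceil\log_2d\rceil$. Let $G,G'$ be independent matrices with $d$ columns, each with $q$-wise independent uniform signs as entries. Then, with probability at least $0.86$,
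\[\frac d2\norm M\le\norm{G^TMG'}\le C_0\,d\,\max\left\{\norm M,\ \fn M/\sqrt d\right\}.\]
\end{lem}
\begin{Proof}
For a top right singular vector $v$ of $M$, we have $\norm{MG'}\ge\norm M\norm{G'^Tv}$. The variable $\norm{G'^Tv}^2$ has mean $d$ and variance at most $2d$, so it is below $d/2$ with probability at most $8/d$. Repeating the argument for $G$ gives the lower bound, except with probability $0.04$.

Suppose next that the signs are fully independent. Since $q\le d$, comparison with Gaussian matrices, Chevet's inequality and Gaussian concentration~\cite{Ver18} bound the $L^q$ norms of $\norm{MG'}$ and $\fn{MG'}$ by $O(\fn M+\sqrt d\norm M)$ and $O(\sqrt d\fn M)$, respectively. Applying the first bound again, to $G$, shows that $\norm{G^TMG'}$ has $L^q$ norm $O(\sqrt d\fn M+d\norm M)$. The Schatten $q$-norm of this $d\times d$ matrix is within a factor $2$ of its spectral norm. Its $q$-th power is a polynomial of degree $q$ in each of $G$ and $G'$. The moment bound therefore holds under $q$-wise independence too, and Markov's inequality gives the upper bound except with probability $0.1$.
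\end{Proof}

Let $C=(2C_0)^{3/2}$, and use Eqn.~\eqref{eqn:params} with $r=\rho$ and $\gamma=\alpha/C$. Then $d\ge\beta\ge400$ and $\max\{1,d/b\}\le m^2/S=(m/\beta)^{2p}$. Also $Y'^TY''=G_3^T(\widehat A^T\widehat A)^pG_4$. Apply Lemma~\ref{lem:sketch} to $A$ and then to $(\widehat A^T\widehat A)^p$. With probability at least $0.72$,
\[\norm A\le\alpha\widehat\sigma\le2C_0\sqrt{\rho/m}\,\left(2C_0(m/\beta)^p\right)^{1/(2p)}\norm A\le C\sqrt{\rho/\beta}\,\norm A=\alpha\norm A.\]
This proves part (i) for $\alpha\ge C$. For $\alpha<C$ the stated memory suffices to store $A$.

\subsection{Bounding What One Pass Reveals}
For the rest of Section~\ref{sxn:proof} we study a protocol for the game that satisfies Eqn.~\eqref{eqn:budget}. We may fix its shared randomness. We also replace each message, independently with probability $1/(100pK)$, by a uniformly random $s$-bit string. This changes any acceptance probability by at most $1/100$. The matrix $\Theta$ is fixed and arbitrary until Section~\ref{sxn:adv}.

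Given all the Gaussian matrices, the probability of any prefix of the transcript now lies in $[e^{-S},1]$. It is a product of one factor per player, and each factor depends only on the prefix and on that player's input. Let $\mathbf N$ be the collection of all $N_{a,t}$. Bayes' rule gives three facts.
\begin{enumerate}
\item[(A)] Given a prefix and any subset of the Gaussian matrices, the remaining ones have joint density at most $e^S$ with respect to their original law.
\item[(B)] Given a prefix and $\mathbf N$, the matrices $Z_{a,t}$ are independent. The law of $Z_{a,t}$ depends only on $N_{a,t}$, $N_{a,t+1}$, and the messages up to the latest one sent by player $(a,t)$.
\item[(C)] Given a prefix and $H_a$, the other matrices of team $a$ are independent of all matrices of the other teams.
\end{enumerate}
For $1\le t\le p$, let $\Pi_t$ be the transcript up to the last message of \emph{level $t$ in pass $t$}, and let $\G_t=(\Pi_t,H_1,\ldots,H_k)$. By (C), the teams are independent given $\G_t$, and the law of team $a$ depends only on $\Pi_t$ and $H_a$. Define
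\[\bar Z_{a,t}=\E\left(Z_{a,t}\mid\mathbf N,\Pi_t\right),\qquad\bar Z_{a,0}=0.\]

\begin{lem}\label{lem:split}
For $1\le t\le p$ we can write $\bar Z_{a,t}-\bar Z_{a,t-1}=3(P_{a,t}+R_{a,t})$, where $P_{a,t}$ and $R_{a,t}$ are functions of $\Pi_t$ and of the matrices of team $a$. They always satisfy $\fn{P_{a,t}}^2\le S$ and $\fn{R_{a,t}}^2\le S$. Conditionally on $\G_t$, their second moments satisfy
\[Q_{P_{a,t}}\preceq\Id,\qquad Q_{R_{a,t}}\preceq Q_{N_{a,t}/\mu}.\]
\end{lem}
\begin{Proof}
Condition on $\mathbf N$ and $\Pi_t$, and let $V=\bar Z_{a,t}$. Jensen's inequality and (A) give $e^{\fn V^2}\le\E e^{\ip V{Z_{a,t}}}\le e^{S+\fn V^2/2}$. Thus $\fn{\bar Z_{a,t}}^2\le2S$, and $\Delta=\bar Z_{a,t}-\bar Z_{a,t-1}$ has $\fn\Delta^2\le8S$.

Consider
\[W=Z_{a,t}-Z_{a,t-1}+N_{a,t}/\mu.\]
This matrix is uncorrelated with every input and with $H_1,\ldots,H_k$. All of these are jointly Gaussian, so $W$ is independent of them, and hence of $\G_t$. Its second moment is $(2+\mu^{-2})\Id\preceq3\Id$.

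The levels speak in decreasing order. Hence player $(a,t-1)$ is silent between the end of $\Pi_{t-1}$ and the end of $\Pi_t$, and for $t=1$ it has not yet spoken. By (B), $\E(Z_{a,t-1}\mid\mathbf N,\Pi_t)=\bar Z_{a,t-1}$. Therefore
\[\Delta=\E\left(W\mid\mathbf N,\Pi_t\right)-N_{a,t}/\mu.\]
Take second moments conditionally on $\G_t$, and put $Q=Q_{N_{a,t}/\mu}$. Jensen's inequality gives $Q_\Delta\preceq6\Id+2Q\preceq9(\Id+Q)$. Set
\[P_{a,t}=\tfrac13(\Id+Q)^{-1}\Delta,\qquad R_{a,t}=\tfrac13Q(\Id+Q)^{-1}\Delta.\]
The operators $(\Id+Q)^{-1}$ and $Q(\Id+Q)^{-1}$ depend only on $\Pi_t$ and $H_a$, and neither increases the Frobenius norm. Finally, $Q_{P_{a,t}}\preceq(\Id+Q)^{-1}\preceq\Id$ and $Q_{R_{a,t}}\preceq Q^2(\Id+Q)^{-1}\preceq Q$.
\end{Proof}

\subsection{Bounding Products across Teams}
We begin with products of independent matrices that behave like the $P_{a,t}$.

\begin{lem}\label{lem:runs}
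Let $P_1,\ldots,P_q$ be independent $r\times r$ matrices with $Q_{P_i}\preceq\Id$ and $\fn{P_i}^2\le S$. Let $U=T_0P_1T_1\cdots P_qT_q$, where the $T_i$ are fixed contractions. For all fixed $B,B'\in\R^{r\times r}$:
\begin{enumerate}
\item[(a)] If $q\ge1$, then $\E\fn U^2\le Sm\beta^{q-2}$. If $q$ is odd, then also $\E\fn U^2\le S^{(q+1)/2}$.
\item[(b)] If $q\ge0$, then $\E\fn{BU}^2$ and $\E\fn{UB}^2$ are at most $m\beta^{q-1}\fn B^2$.
\item[(c)] If $q\ge1$, then $\E\fn{BUB'}^2\le m\beta^{q-2}\fn B^2\fn{B'}^2$ and $\E(\tr BU)^2\le m\beta^{q-2}\fn B^2$.
\end{enumerate}
\end{lem}
\begin{Proof}
For a single factor $P$, the bound $Q_P\preceq\Id$ gives
\begin{equation}\label{eqn:cut}
\E(\tr BP)^2\le\fn B^2,\qquad\E\fn{BPB'}^2\le\fn B^2\fn{B'}^2,
\end{equation}
the second by summing over the entries of $BPB'$. Taking $B'$ to be the identity, or else using $\fn P^2\le S$, we also get $\E\fn{BP}^2\le m\fn B^2$.

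In (a), the cases $q=1$ and $q=2$ are thus bounded by $S\le Sm/\beta$ and $Sm$. For $q\ge3$, applying Eqn.~\eqref{eqn:cut} to $P_2$ removes $P_1$ and $P_2$ at the cost of a factor $S\le\beta^2$. Induction gives both claims.

In (b), the case $q=0$ follows from $\beta\le m$, and $q=1$ was just shown. For $q\ge2$, apply Eqn.~\eqref{eqn:cut} to $P_1$ and then (a), to get the factor $Sm\beta^{q-3}\le m\beta^{q-1}$. The bound on $UB$ follows by transposition.

For (c), apply Eqn.~\eqref{eqn:cut} to $P_q$ and then (b) to the remaining factors.
\end{Proof}

A \emph{letter} of team $a$ is one of the matrices $P_{a,t}$ or $R_{a,t}$ with $1\le t\le p$, or $N_{a,t}/\mu$ with $1\le t\le p+1$, possibly transposed. Letters of the first two kinds are \emph{timed}, and their time is $t$. Letters of the third kind are \emph{masks}. Every mask $M$ satisfies $\E\norm M^2\le6r/\mu^2=\beta$. A \emph{word} $w$ is a product of $|w|$ letters from distinct teams. Put
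\[c_t=Sm^{2t-1}/\beta^{2t}.\]
By Eqn.~\eqref{eqn:params},
\begin{equation}\label{eqn:ct}
c_t=(m/\beta)^2c_{t-1}\ge c_{t-1},\qquad c_p=m,\qquad (m/\beta^2)\,c_{t-1}\le1\quad\mbox{for }t\le p.
\end{equation}

\begin{lem}\label{lem:open}
Let $0\le t\le p$, and let $w_1,\ldots,w_g$ be words that use disjoint sets of teams. Suppose that each word contains a timed letter and that all times are at most $t$. If $\Omega\ge0$ is a function of the Gaussian matrices of the unused teams, then
\[\E\Big(\Omega\prod_{i=1}^g\fn{w_i}^2\Big)\le c_t^{\,g}\,\beta^{|w_1|+\cdots+|w_g|}\,\E\Omega.\]
\end{lem}
\begin{Proof}
We use induction on $t$. For $t=0$ we must have $g=0$, and there is nothing to prove.

Let $t\ge1$. Given $\G_t$, the letters and $\Omega$ are independent. As a function of any one letter, the expression inside the expectation is a positive semi-definite quadratic form. By Lemma~\ref{lem:split}, replacing a letter $R_{a,t}$ by the mask $N_{a,t}/\mu$ cannot decrease the expectation. We replace all letters $R_{a,t}$ in this way, with one exception: a word that would be left with only masks keeps one such letter. The squared Frobenius norm of that word is at most $S\le c_1\beta$ times the product of the squared spectral norms of its masks.

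Cut each of the other words at its letters $P_{a,t}$. Call a resulting piece \emph{old} if it contains a timed letter, whose time must be less than $t$. Every other piece is a possibly empty product of masks. We factor out the spectral norms of those masks, which leaves a contraction. Now condition on $\G_t$ and on all teams that do not contribute a letter $P_{a,t}$. The letters $P_{a,t}$ then satisfy the hypotheses of Lemma~\ref{lem:runs}.

Consider a word with $q$ letters $P_{a,t}$. If it has no old piece, part (a) bounds its expected squared norm by $c_1\beta^q$. Otherwise it has the form $U_0B_1U_1\cdots B_hU_h$, where $B_1,\ldots,B_h$ are its old pieces, the $U_i$ are as in Lemma~\ref{lem:runs}, and each of $U_1,\ldots,U_{h-1}$ contains a letter $P_{a,t}$. Parts (b) and (c) give the bound
\[(m/\beta)^2\,(m/\beta^2)^{h-1}\,\beta^q\prod_{i=1}^h\fn{B_i}^2.\]

Finally, absorb into $\Omega$ the squared norms of all the masks that were factored out. Each multiplies $\E\Omega$ by at most $\beta$, since distinct teams are unconditionally independent. Apply the induction hypothesis to the collection of all old pieces. Every letter has now contributed a factor $\beta$. In addition, each word contributes either $c_1$ or $(m/\beta)^2(m/\beta^2)^{h-1}c_{t-1}^{\,h}$. By Eqn.~\eqref{eqn:ct}, both are at most $c_t$.
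\end{Proof}

\begin{lem}\label{lem:closed}
Every word $w$ satisfies $\E\fn w^2\le r\beta^{|w|}$. If $|w|\ge2$ is even, then $\E(\tr w)^2\le\beta^{|w|}$.
\end{lem}
\begin{Proof}
If $w$ has a timed letter, the first claim follows from Lemma~\ref{lem:open} and $c_p\le r$. Otherwise it follows from $\fn w^2\le r\norm w^2$.

For the second claim, we use induction on the largest time $t$ in $w$. If $w$ consists of masks, it is a product of independent scaled Gaussian matrices, and $\E(\tr w)^2=(r/\mu^2)^{|w|}\le\beta^{|w|}$. Otherwise, replace every letter $R_{a,t}$ by its mask, as in the previous proof. If no letter $P_{a,t}$ occurs, the induction hypothesis applies. If $q\ge1$ such letters occur, read $w$ cyclically and cut it at these letters. There are three cases.

\emph{Case 1: there are $h\ge1$ old pieces.} After factoring out the norms of the masks outside the old pieces, the trace has the form $\tr(B_1U_1\cdots B_hU_h)$, where each $U_i$ contains a letter $P_{a,t}$. Under the same conditioning as before, Lemma~\ref{lem:runs}(c) bounds its expected square by $(m/\beta^2)^h\beta^q\prod_i\fn{B_i}^2$. Lemma~\ref{lem:open} and Eqn.~\eqref{eqn:ct} then give
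\[\E(\tr w)^2\le\left(c_{t-1}m/\beta^2\right)^h\beta^{|w|}\le\beta^{|w|}.\]

\emph{Case 2: all letters are of the form $P_{a,t}$.} Then $q=|w|$ is even. Apply Eqn.~\eqref{eqn:cut} to one letter and Lemma~\ref{lem:runs}(a) to the other $q-1$. The result is at most $S^{q/2}\le\beta^q$.

\emph{Case 3: there is a mask but no old piece.} Single out one mask $N/\mu$ and factor out the norms of the others. The trace becomes $\tr(NU)/\mu$, with $U$ as in Lemma~\ref{lem:runs}. Condition on $\Pi_t$, on $H_a$ for each team that contributes a letter $P_{a,t}$, and on all matrices of the other teams except $N$. By (C), $U$ is independent of $N$, and its letters $P_{a,t}$ have the same joint law as they do given $\G_t$.

Let $\psi(V)=\E(\tr VU)^2$ under this conditioning, and let $\nu=m\beta^{q-2}$. By Lemma~\ref{lem:runs}(c) and (a), the eigenvalues $\psi_i$ of this quadratic form are at most $\nu$, and their sum $\E\fn U^2$ is at most $S\nu$. By (A) and Jensen's inequality,
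\[\exp\left(\frac{\E\psi(N)}{4\nu}\right)\le e^S\prod_i\left(1-\frac{\psi_i}{2\nu}\right)^{-1/2}\le e^{3S/2},\]
where we used $(1-x)^{-1/2}\le e^x$ for $0\le x\le1/2$. Hence
\[\E\psi(N)/\mu^2\le6Sm\beta^{q-2}/\mu^2\le6r\beta^q/\mu^2=\beta^{q+1}.\]
Averaging over the other masks adds a factor of at most $\beta$ for each.
\end{Proof}

\subsection{Bounding the Advantage of the Protocol}\label{sxn:adv}
Let $F$ be the indicator that the modified protocol accepts, and let $f(\Theta)=\E F$. Let $D$ be the $r\times r$ matrix of the commuting operators $\partial/\partial\Theta_{ij}$, and write $k=2J+1$.

\begin{lem}\label{lem:deriv}
The function $f$ is smooth, with bounded derivatives of each order. For all $\Theta$ and $1\le j\le J$,
\[\left|\tr\left((D^TD)^j\right)f(\Theta)\right|\le\left(7p\sqrt\beta\right)^{2j},\qquad\fn{(DD^T)^JD\,f(\Theta)}\le\sqrt r\left(7p\sqrt\beta\right)^k.\]
\end{lem}
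\begin{Proof}
Adding $V$ to $Z_{a,p}$ and $-V/\mu$ to $H_a$ adds $V$ to the input of the hub and changes no other input. So any team can carry a shift of $\Theta$. Put $Y_a=Z_{a,p}-H_a/\mu$. For $\ell\le k$, the Gaussian change of measure formula gives
\[f(\Theta+V_1+\cdots+V_\ell)=\E\Big(F\prod_{a=1}^\ell\exp\left(\ip{V_a}{Y_a}-\tfrac12(1+\mu^{-2})\fn{V_a}^2\right)\Big),\]
where the expectation refers to the game at $\Theta$. The case $\ell=1$ shows that $f$ is smooth with bounded derivatives. Differentiating once in each $V_a$ at zero gives
\[D_{i_1j_1}\cdots D_{i_\ell j_\ell}f(\Theta)=\E\Big(F\prod_{a=1}^\ell(Y_a)_{i_aj_a}\Big).\]
Condition on $\mathbf N$ and on the whole transcript. Level $p$ does not speak after $\Pi_p$. By (B) and Lemma~\ref{lem:split}, we may therefore replace each $Y_a$ by
\[\bar Y_a=\bar Z_{a,p}-H_a/\mu=3\sum_{t=1}^p\left(P_{a,t}+R_{a,t}\right)-N_{a,p+1}/\mu.\]
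The two expressions to be bounded are thus $\E\left(F\tr(\bar Y_1^T\bar Y_2\cdots\bar Y_{2j-1}^T\bar Y_{2j})\right)$ and $\E\left(F\,\bar Y_1\bar Y_2^T\cdots\bar Y_k\right)$. Each $\bar Y_a$ is a combination of letters of team $a$, with coefficients whose absolute values add up to $6p+1\le7p$. Expand the products, and apply the Cauchy--Schwarz inequality and Lemma~\ref{lem:closed} to each word.
\end{Proof}

These are exactly the derivatives that appear when the spike is turned on gradually. They give the lemma used at the start of this section.

\begin{lem}\label{lem:game}
Let $r\ge500$ and assume Eqn.~\eqref{eqn:budget}. For every protocol in the game of Section~\ref{sxn:game}, the acceptance probabilities under $\Theta=0$ and $\Theta=\lambda uv^T$ differ by at most $1/10$.
\end{lem}
\begin{Proof}
Let $\varphi(x)=\E f(xuv^T)$. Below, expectations are over $u$ and $v$, and derivatives of $f$ are evaluated at $xuv^T$. Put $I_j=\E\left(u^T\left[(DD^T)^jDf\right]v\right)$, so that $\varphi'(x)=I_0$. Gaussian integration by parts, first in $u$ and then in $v$, gives
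\[I_j=x\,\E\left(v^T\left[(D^TD)^{j+1}f\right]v\right)=x\,\E\left(\tr\left((D^TD)^{j+1}\right)f\right)+x^2I_{j+1}.\]
Iterating, we obtain
\[\varphi'(x)=\sum_{j=1}^Jx^{2j-1}\,\E\left(\tr\left((D^TD)^j\right)f\right)+x^{2J}I_J.\]
Integrate over $[0,\lambda]$ and apply Lemma~\ref{lem:deriv}. Since $7p\sqrt\beta\,\lambda=1/4$, $\E\left(\norm u\norm v\right)\le r$ and $4^k\ge r^2$,
\[|\varphi(\lambda)-\varphi(0)|\le\sum_{j\ge1}\frac{4^{-2j}}{2j}+r^{3/2}4^{-k}\le\frac1{30}+\frac1{\sqrt r}.\]
Undoing the random replacement of messages costs at most $2/100$. For $r\ge500$ the total is less than $1/10$.
\end{Proof}

\section{Proof of Theorem~\ref{thm:entry}}
We use the same game in a smaller dimension. Each player enlarges its input and then sparsifies it onto its own share of the positions. As in~\cite{DZ11}, the error is controlled by a matrix Bernstein inequality.

\begin{thm}\label{thm:bernstein}\textsc{[Theorem 1.6 of~\cite{Tro12}]}
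Let $M_1,M_2,\ldots$ be finitely many independent, zero-mean $n\times n$ random matrices with $\norm{M_i}\le R$. Suppose that $\sum_i\E(M_iM_i^T)$ and $\sum_i\E(M_i^TM_i)$ have spectral norm at most $\sigma^2$. Then, for all $\tau>0$,
\[\Prob\Big(\Big\|\sum_iM_i\Big\|_2\ge\tau\Big)\le2n\exp\left(-\frac{\tau^2/2}{\sigma^2+R\tau/3}\right).\]
\end{thm}

Suppose that an algorithm for entry streams uses $s<n^2/(\alpha L^6)^{4p+4}$ bits. Since $s\ge1$, we have $\alpha L^6\le n^{1/4}$. Let $h=\lceil\alpha^2L^{12}\rceil$ and $r=\lfloor n/h\rfloor$, so that $r\ge n/(4\alpha^2L^{12})\ge\sqrt n/4$. Choose $\gamma=\alpha L^3$ and $k$ as at the start of Section~\ref{sxn:proof}. Then $\gamma\le\sqrt r$ and
\[S\ge\frac{r^2}{\gamma^{4p}}\ge\frac{n^2}{16\,\alpha^{4p+4}L^{12p+24}}\ge L^4s.\]
So Eqn.~\eqref{eqn:budget} holds. Number the inputs $X_1,\ldots,X_K$. As before, with probability $1-o(1)$, Eqn.~\eqref{eqn:typical} holds and all entries of the inputs are at most $15\alpha L^4$ in absolute value. We condition on inputs with these properties.

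Let $X_i'$ be obtained from $X_i$ by replacing each entry $z$ with an $h\times h$ block whose entries all equal $z/h$, and then padding with zeros to size $n\times n$. The sum $A'=\sum_iX_i'$ has the same spectral norm as $A$. Using shared randomness, give each position $(x,y)$ an independent, uniformly random owner $o(x,y)\in\{1,\ldots,K\}$, and define
\[\widetilde A_{xy}=K\cdot\big(X'_{o(x,y)}\big)_{xy}.\]
Each player can compute the entries that it owns, and each position has exactly one owner.

The entries of $\widetilde A$ are independent, and $\E\widetilde A=A'$. They are at most $75\alpha L^6/h\le75/\sqrt h$ in absolute value, and each row or column has at most $rh$ entries that can be non-zero. Apply Theorem~\ref{thm:bernstein} to the single-entry matrices that make up $\widetilde A-A'$, with $R=1$, $\sigma^2=75^2r$ and $\tau=L\sqrt r$. For large $n$,
\[\Prob\left(\norm{\widetilde A-A'}\ge L\sqrt r\right)\le2n\exp\left(-L^2/12000\right)=o(1).\]

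The players scale and round their entries as in Section~\ref{sxn:proof} and feed them to the algorithm in turn. This is an entry stream. With probability $1-o(1)$, the norm of its matrix, divided by $n^2$, is within $2L\sqrt r$ of $\norm A$. The test $\widehat\sigma>8n^2L\sqrt r$ therefore again has acceptance probabilities that differ by at least $1/3-o(1)$. This contradicts Lemma~\ref{lem:game} and proves Theorem~\ref{thm:entry}.

\end{document}
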